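\documentclass[11pt,oneside,DIV=14,headings=normal]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Rate for Attention of Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples are needed to learn pure softmax attention
when its depth is unrestricted. Consider all unmasked single-head networks
whose effective scores have operator norm at most $B$. On prompts of standard
Gaussian tokens, the minimax squared prediction error from $N$ noisy examples
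is $N^{-1/(1+2B)}$ up to logarithmic factors, for every width and every token
count $n\ge2$. We also estimate the metric entropy of this class. On prompts
of norm at most $\rho$, it is $e^{B\rho^2}$ up to polynomial factors at
inverse-polynomial accuracy. At fixed $\rho$ and input width $d$, it is
asymptotic to $d^2\log(1/\eps)\log_3\log(1/\eps)$. The upper bound rests on a
sharp dynamical result: for every sequence of bounded scores, the tokens
merge into at most two clusters within about the square root of the
worst-case consensus time.
\end{abstract}

\section{Introduction}

How much does it cost, in examples, not to know the depth of a network? For
pure attention there is reason to expect that it costs almost nothing.
Konda \cite{konda} showed that the input--output function generically
determines every effective score matrix, but that near query/key collapse
the sensitivity to softmax layer $i$ vanishes to order $2\cdot3^{i-1}-1$.
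These orders suggest that $N$ noisy examples see only about $\log_3\log N$
layers. Networks of all depths would then form a nearly parametric class.

That calculation is local in the weights and uses a fixed finite set of
inputs. A learner, or an auditor who samples prompts, faces the whole class
and a whole input distribution. We therefore bound the scores by $B$, leave
the depth free, and ask for the minimax prediction error.

On bounded prompts the local picture is correct, and
Theorem~\ref{thm:entropy}(iii) turns it into an exact entropy asymptotic. On
Gaussian prompts it fails by a power of $N$. Our main result,
Theorem~\ref{thm:rate}, gives the rate $N^{-1/(1+2B)}$ up to logarithms. The
exponent does not depend on the width or the token count, and it takes every
value in $(0,1)$ as $B$ varies, although every function in the class is real
analytic. Gaussian tails are critical for this effect
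(Corollary~\ref{cor:tails}).

The exponent comes from rare prompts. A prompt of norm $\rho$ can resist
collapse for about $e^{B\rho^2}$ layers, and its output depends on the layers
at which it finally collapses. Balancing this number of layers against the
Gaussian tail $e^{-\rho^2/2}$ gives the rate. Neither bound follows from this
count alone. A layer can amplify errors, so $k$ layers might need $k^2$ bits
to describe, which would give only $N^{-1/(1+4B)}$. Theorem~\ref{thm:times}
and Proposition~\ref{prop:stable} confine repeated amplification to about
the first $e^{B\rho^2/2}$ layers, exactly the square root that is needed.
For the lower bound, we build networks with scores $\pm Be_1e_1^\top$ whose
collapse times are spread over all depths, whatever bits the layers store.

\section{Bounded scores and the minimax rate}\label{sec:model}

Fix $n\ge2$, widths $d,p\ge1$, a score bound $B>0$, and a noise level
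$\tau>0$. Positive constants $c,C$ depend only on these numbers and may
change from line to line. For a prompt $X=(x_1,\dots,x_n)\in\R^{d\times n}$,
write $\|X\|$ for the Frobenius norm and $|X|_\infty=\max_a|x_a|$ for the
largest Euclidean token norm. Following \cite{henry,konda}, we work with
effective parameters:
\begin{equation}\label{eq:model}
 S_M(X)_a=\sum_bA_{ab}x_b,\qquad
 A_{ab}=\frac{\exp(x_a^\top Mx_b)}{\sum_{b'}\exp(x_a^\top Mx_{b'})},\qquad
 F_{L,\mathbf M}=L\,S_{M_D}\circ\cdots\circ S_{M_1},
\end{equation}
where $L\in\R^{p\times d}$. We write $X^{(i)}$ for the tokens after $i$
layers. The class of interest is
\[
 \mathcal F_B=\{F_{L,\mathbf M}:\ D\ge1,\ \|L\|_\op\le1,\
 \|M_i\|_\op\le B\text{ for all }i\}.
\]
Native weights give $M_i=P_{i-1}^\top Q_iK_i^\top P_{i-1}$ and $L=P_D$, where
$P_i=V_i\cdots V_1$. Hence $\mathcal F_B$ is exactly the class of pure
single-head networks with $\|V_i\|_\op\le1$ and $\|Q_iK_i^\top\|_\op\le B$,
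of any depth and any hidden widths.

We observe $N$ independent pairs $(X,\,F(X)+\tau\xi)$. The noise
$\xi\in\R^{p\times n}$ is standard Gaussian and independent of $X$. Unless
stated otherwise, $X$ has the standard Gaussian law $\gamma$. The minimax
risk is
\[
 \mathfrak M_N=\inf_{\widehat F}\ \sup_{F\in\mathcal F_B}\
 \E\int\|\widehat F-F\|^2\,d\gamma ,
\]
with the infimum over all estimators.

\begin{theorem}[Minimax rate at unbounded depth]\label{thm:rate}
For all sufficiently large $N$,
\[
 (\log N)^{-C}\,N^{-\frac1{1+2B}}\ \le\ \mathfrak M_N\ \le\
 (\log N)^{C}\,N^{-\frac1{1+2B}} .
\]
The lower bound holds even if every score is known to be $\pm Be_1e_1^\top$.
\end{theorem}

Since $S_M(sX)=sS_{s^2M}(X)$, tokens of variance $s^2$ give the exponent
$1/(1+2Bs^2)$. The proof also covers other tails and known depth.

\begin{corollary}[Gaussian tails are critical]\label{cor:tails}
Replace $\gamma$ by the law with density proportional to $\exp(-\|X\|^q)$.
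If $q>2$, then $\mathfrak M_N=N^{-1+o(1)}$. If $0<q<2$, then
$\log\mathfrak M_N\sim-(B^{-1}\log N)^{q/2}$.
\end{corollary}

\begin{corollary}[Known depth]\label{cor:depth}
For Gaussian prompts and sufficiently large $N$ and $D$, the minimax risk
over networks in $\mathcal F_B$ of depth at most $D$ is at least
$(\log N)^{-C}\min\{D/N,\,N^{-1/(1+2B)}\}$. For $n=2$ this is attained up to
a factor $(\log N)^C$.
\end{corollary}

Thus the risk keeps growing with depth until $D$ is a power of $N$.
Appendices~\ref{app:upper} and~\ref{app:lower} prove these three statements.

\section{Two time scales of collapse}

Let $\lambda(X)=\max_{a,b}|x_a-x_b|$ be the diameter. Define the
\emph{two-cluster defect} $\delta(X)$ as the least $\delta$ for which the
tokens can be split into at most two groups of diameter at most $\delta$.
Thus $\lambda$ vanishes at consensus, and $\delta$ vanishes when there are
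at most two distinct tokens.

\begin{theorem}[Consensus time and two-cluster time]\label{thm:times}
There is a constant $C$ with the following property. For $\rho\ge2$, put
\[
 T_1=\lceil C\rho\,e^{B\rho^2}\rceil,\qquad
 T_2=\lceil C\rho^8e^{B\rho^2/2}\rceil .
\]
For every prompt with $\|X\|\le\rho$, every sequence of scores of norm at
most $B$, and every integer $j\ge0$,
\[
 \lambda(X^{(T_1+j)})\le C\,2^{-3^j},\qquad
 \delta(X^{(T_2+j)})\le C\,2^{-j}.
\]
Up to polynomial factors in $\rho$, the time $T_1$ is optimal for every
$n\ge2$, and $T_2$ is optimal for every $n\ge3$.
\end{theorem}

The first estimate combines Birkhoff--Hopf contraction \cite{birkhoff,hopf}
with cubic collapse \cite{dong}. The second is the new ingredient. It needs
no symmetry, rank, or sign condition on the scores, and they may change
arbitrarily between layers.

Two clusters at $\pm r$, with $2r^2=\rho^2$, can give each other attention of
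order $e^{-2Br^2}$. A third cluster forces much more mixing. Among any three
attention rows, two overlap by at least $ce^{-Br^2}$, and this contracts the
area of every token triangle. Once the tokens are nearly collinear, a token
between the extremes pulls one of them inward at the same rate.
Appendix~\ref{app:times} gives the proof.

The two-cluster time matters because sensitivity stops growing with depth
after it.

\begin{proposition}[Stability near two clusters]\label{prop:stable}
Let $\rho\ge2$ and $|X|_\infty,|\widetilde X|_\infty\le\rho$. Evolve these
prompts by scores $M_i,\widetilde M_i$ of norm at most $B$ with
$\|M_i-\widetilde M_i\|_\op\le h$. For every $j\ge1$,
\begin{align}
 |X^{(j)}-\widetilde X^{(j)}|_\infty
 &\le\rho^{Cj}\bigl(|X-\widetilde X|_\infty+h\bigr),\label{eq:crude}\\
 |X^{(j)}-\widetilde X^{(j)}|_\infty
 &\le e^{C\rho^2}\bigl(|X-\widetilde X|_\infty+h+\delta(X)\bigr).
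 \label{eq:fine}
\end{align}
\end{proposition}

\section{Metric entropy at unbounded depth}

Let $\mathcal H(\rho,\eps)$ be the logarithm of the least size of an
$\eps$-cover of $\mathcal F_B$ by its own members, in the distance
$\sup_{\|X\|\le\rho}\|F(X)-\widetilde F(X)\|$.

\begin{theorem}[Entropy of all depths]\label{thm:entropy}
The following estimates hold.
\begin{enumerate}[label=(\roman*)]
\item For $\rho\ge2$ and $0<\eps\le1/e$,
$\ \mathcal H(\rho,\eps)\le C\rho^{17}e^{B\rho^2}\log^2(1/\eps)$.
\item For large $\rho$ and $\eps\le\rho^{-C}$,
$\ \mathcal H(\rho,\eps)\ge c\rho^{-5}e^{B\rho^2}$.
\item For each fixed $\rho>0$, as $\eps\to0$,
\[
 \mathcal H(\rho,\eps)\sim d^2\,\log(1/\eps)\,\log_3\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

For (i), we discard the layers after time about $T_1$. Each of the first
$T_2$ scores is stored with about $T_2$ bits, and each remaining score with
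$O(\rho^2+\log(1/\eps))$ bits. The two costs agree up to polynomial factors.
Part (iii) is a global counterpart of the contact orders in \cite{konda}:
each of $\log_3\log(1/\eps)$ layers contributes all its $d^2$ parameters. Its
leading term involves neither $B$ nor $\rho$, so it gives no indication of
the exponent in Theorem~\ref{thm:rate}. The three parts are proved in
Appendices~\ref{app:upper}, \ref{app:lower}, and~\ref{app:fixed}.

\section{Observation of deep layers by rare prompts}\label{sec:code}

We now describe the networks used in the lower bounds. Their scores are
$\pm Be_1e_1^\top$, so the first coordinates of the tokens evolve on their
own. Encode a bit by a block of four layers, with signs listed in order of
application:
\[
 0\longmapsto(+,-,+,-),\qquad 1\longmapsto(-,+,-,+).
\]
For a large number $R$, put $T=e^{2BR^2}$, $J=\lceil\log_2R\rceil$, and
$k=\lceil C_0T\rceil+J$, where $C_0\ge1$ is fixed in Lemma~\ref{lem:transport}.
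For $\omega\in\{0,1\}^k$, the network $F_\omega$ applies $\lceil R^3\rceil$
positive layers, then the blocks $\omega_1,\dots,\omega_k$, and then
$L=e_1e_1^\top$. Let $u_\omega(X)$ be the first coordinate of its first
output token.

Let $\Omega$ be the set of prompts whose first row is
\[
 (m+r,\ x_2,\dots,x_{n-1},\ m-r),\qquad
 |m|\le1/R,\quad |r-R|\le1/R,\quad x_a\in[1,2],
\]
and whose other entries lie in $[0,1]$. Let $\nu$ be the uniform law on
$\Omega$. On this set $\|X\|^2=2R^2+O(1)$, so
\begin{equation}\label{eq:dominate}
 \gamma\ge cR^{-2}e^{-R^2}\nu .
\end{equation}

\begin{proposition}[No predictor fits many codes]\label{prop:ball}
There is a constant $C_1$ such that, for large $R$, uniformly random
$\omega$, and every measurable $g:\Omega\to\R$,
\[
 \Pr\Bigl[\int|u_\omega-g|^2\,d\nu\le R^{-C_1}\Bigr]\le e^{-H},
 \qquad H=R^{-5}e^{2BR^2}.
\]
\end{proposition}

The initial layers merge the tokens into two clusters. While these are far
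apart, both blocks narrow the gap at the same speed and preserve its
midpoint, to leading order. Once the gap is bounded, the next bit changes
the final consensus. A distortion estimate shows that these arrival times
are spread out for every $\omega$, so that different prompts read different
bits. Which prompts read a given bit depends on the earlier bits. We handle
this dependence with a martingale.

\section{Related work}

Henry, Marchetti, and Kohn \cite{henry} posed the identification of
effective attention parameters. Konda \cite{konda} proved it for analytic
normalizers and computed the Jacobian and Fisher spectra near collapse on a
fixed input bank. Those results prompted our question, and
Appendix~\ref{app:fixed} uses the layer-isolation formula of that paper.

Norm-based covering bounds for transformers are due to Edelman et al.\
\cite{edelman} and Trauger and Tewari \cite{trauger}. Dooley et al.\
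\cite{dooley} bound the VC dimension. These results cover richer
architectures and depend more mildly on the context length than ours, but
they grow with depth and give no rate for $\mathcal F_B$. For feedforward
networks, Golowich, Rakhlin, and Shamir \cite{golowich} remove depth
dependence by splitting at a nearly rank-one weight matrix. We also split
the network, at a time determined by the token dynamics. Minimax rates are
known for one-layer attention-style models with an unknown H\"older link
\cite{zucker1,zucker2}, and for transformers used to estimate H\"older
functions \cite{lai}. Those exponents come from an assumed smoothness. We
know of no earlier matching rates for deep attention with unrestricted depth
as the target class.

Dong, Cordonnier, and Loukas \cite{dong} discovered cubic rank collapse, and
Alman and Song \cite{alman} study the removal of layers at small weights.
Contraction of products of attention matrices is used in \cite{wu,biccari}.
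Exponentially long metastability was proved on the sphere by Geshkovski et
al.\ \cite{gkpr}, and for a Markov-chain model of discrete layers by
Alcalde, Geshkovski, and Ruiz-Balet \cite{alcalde}. These metastability
results bound lifetimes from below for fixed positive definite scores.
Theorem~\ref{thm:times} bounds them from above for arbitrary score
sequences, with sharp exponents.

Hutter \cite{hutter} and Michaud et al.\ \cite{michaud} derive power-law
learning curves from discrete features whose frequencies are assumed to
follow a power law. The same balance appears here with layers as the
features. The power law is produced by Gaussian tails and exponential
lifetimes. Our final statistical steps are standard
\cite{yangbarron,duchi}.

Several questions remain. We have not determined the logarithmic factors or
the dependence of the constants on $n$ and $d$. Our estimator searches a
cover and is not efficient. For $n\ge3$, we do not know whether the rate
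$D/N$ in Corollary~\ref{cor:depth} is attained. Masks, skip connections, and
expanding value maps change the collapse dynamics and are not covered.

\begin{thebibliography}{99}\small
\bibitem{alcalde} A.~Alcalde, B.~Geshkovski, D.~Ruiz-Balet. Attention's
forward pass and Frank--Wolfe. ICML 2026. arXiv:2508.09628.
\bibitem{alman} J.~Alman, Z.~Song. Only large weights (and not skip
connections) can prevent the perils of rank collapse. arXiv:2505.16284.
\bibitem{biccari} U.~Biccari, Q.~Huang, E.~Zuazua. Interior interpretability
with attention rollout: contraction and propagation profiles in
Transformers. arXiv:2607.22367.
\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem.
\emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{dong} Y.~Dong, J.-B.~Cordonnier, A.~Loukas. Attention is not all you
need: pure attention loses rank doubly exponentially with depth. ICML 2021.
\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak,
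A.~Pillay. VC dimension and expressivity of real-valued transformers.
arXiv:2609.31999.
\bibitem{duchi} J.~Duchi, M.~Wainwright. Distance-based and continuum Fano
inequalities with applications to statistical estimation. arXiv:1311.2669.
\bibitem{edelman} B.~Edelman, S.~Goel, S.~Kakade, C.~Zhang. Inductive biases
and variable creation in self-attention mechanisms. ICML 2022.
\bibitem{gkpr} B.~Geshkovski, H.~Koubbi, Y.~Polyanskiy, P.~Rigollet. Dynamic
metastability in the self-attention model. arXiv:2410.06833.
\bibitem{golowich} N.~Golowich, A.~Rakhlin, O.~Shamir. Size-independent
sample complexity of neural networks. COLT 2018.
\bibitem{henry} N.~Henry, G.~L.~Marchetti, K.~Kohn. Geometry of lightning
self-attention: identifiability and dimension. ICLR 2025.
\bibitem{hopf} E.~Hopf. An inequality for positive linear integral
operators. \emph{J. Math. Mech.} 12 (1963).
\bibitem{hutter} M.~Hutter. Learning curve theory. arXiv:2102.04074.
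\bibitem{konda} P.~V.~Konda. Identifiability and observability of deep
normalized attention. arXiv:2610.09620.
\bibitem{lai} Y.~Lai, D.~Sun. Standard transformers achieve the minimax rate
in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555.
\bibitem{michaud} E.~Michaud, Z.~Liu, U.~Girit, M.~Tegmark. The quantization
model of neural scaling. NeurIPS 2023.
\bibitem{trauger} J.~Trauger, A.~Tewari. Sequence length independent
norm-based generalization bounds for transformers. AISTATS 2024.
\bibitem{wu} X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, A.~Jadbabaie. On the
role of attention masks and LayerNorm in transformers. NeurIPS 2024.
\bibitem{yangbarron} Y.~Yang, A.~Barron. Information-theoretic determination
of minimax rates of convergence. \emph{Ann. Statist.} 27 (1999).
\bibitem{zucker1} S.~Zucker, X.~Wang, F.~Lu, I.~Seroussi. Minimax rates for
learning pairwise interactions in attention-style models. arXiv:2510.11789.
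\bibitem{zucker2} S.~Zucker, F.~Lu, I.~Seroussi. Statistical limits in
learning multi-head attention interactions. arXiv:2612.02751.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Collapse times}\label{app:times}

Fix $\rho\ge2$ and a prompt with $\|X\|\le\rho$. Each layer forms convex
combinations, so the token hulls are nested. All tokens at all depths lie in
$K=\operatorname{conv}\{x_a\}$. Points of $K$ have norm at most $\rho$, and
$K$ has diameter at most $\sqrt2\rho$.

\subsection{Triangles in the convex hull}

The Frobenius norm can increase across a layer, since several tokens can
copy the same vertex. We need a three-point bound that depends only on $K$.

\begin{lemma}\label{lem:triangle}
All $y_1,y_2,y_3\in K$ satisfy $|y_1-y_2|\,|y_2-y_3|\,|y_3-y_1|\le\rho^3$.
\end{lemma}

\begin{proof}
Let $u_i=y_i-\frac13\sum_jy_j$ and $V=\sum_i|u_i|^2$, and assume $V>0$. The
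squared sides sum to $3V$. Write $\Pi$ for their product. Choose $b_i$ to
maximize $u_i\cdot x_b$ over $b$. Then
\[
 V=\sum_iu_i\cdot y_i\le\sum_iu_i\cdot x_{b_i}.
\]
The $b_i$ are not all equal, because $\sum_iu_i=0$. If they are distinct,
Cauchy--Schwarz gives $V\le\rho^2$, so $\Pi\le V^3\le\rho^6$.

Otherwise we may assume $b_1=b_2$. Then
$V\le u_3\cdot(x_{b_3}-x_{b_1})\le\sqrt2\rho|u_3|$. With $t=|u_3|^2/V$, this
reads $V\le2t\rho^2$. We have $|y_1-y_2|^2=(2-3t)V$, so $t\le2/3$ and the
other two squared sides sum to $(1+3t)V$. Hence
\[
 \Pi\le\tfrac14(2-3t)(1+3t)^2V^3\le2\,t^3(2-3t)\,(1+3t)^2\rho^6 .
\]
For $t\le3/5$, use $t^3(2-3t)\le1/16$ and $(1+3t)^2<8$. For $t\ge3/5$, use
$t^3(2-3t)\le27/625$ and $(1+3t)^2\le9$. Both give $\Pi\le\rho^6$.
\end{proof}

\subsection{One-layer estimates}

Let $\alpha(Y)=\max_{a,b,c}|(y_b-y_a)\wedge(y_c-y_a)|$ be twice the largest
area of a token triangle.

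\begin{lemma}\label{lem:layer}
Let $Y$ have its tokens in $K$, and let $Y'=S_M(Y)$ with $\|M\|_\op\le B$.
Write $\lambda,\alpha,\delta$ for the values at $Y$, use primes for $Y'$,
and put $\kappa=\lambda^2-\lambda'^2$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\lambda'\le\lambda\tanh(B\lambda^2/4)$;
\item $\alpha'\le(1-n^{-2}e^{-B\rho^2/2})\,\alpha$;
\item $\delta\le\rho\alpha+Ce^{B\rho^2/4}\sqrt\kappa$;
\item if $B\lambda\delta\le1$, then $\delta'\le4B\lambda\sqrt\kappa\,\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the classical contraction bound. As $b$ varies,
$\log(A_{ab}/A_{a'b})$ oscillates by at most $w=B\lambda^2$. The ratio thus
lies in an interval $[x,xe^w]$ containing $1$. By convexity, the total
variation distance of the two rows is at most
$(xe^w-1)(1-x)/(x(e^w-1))\le\tanh(w/4)$. Their barycenters differ by at most
$\lambda$ times this distance.

(b) Fix rows $a_1,a_2,a_3$, and let $b_i$ index a largest entry of row
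$a_i$, so that $A_{a_ib_i}\ge1/n$. Put $g_{ij}=\log(A_{a_ib_i}/A_{a_ib_j})\ge0$.
Then
\[
 g_{ij}+g_{ji}=(y_{a_i}-y_{a_j})^\top M(y_{b_i}-y_{b_j})
 \le B\,|y_{a_i}-y_{a_j}|\,|y_{b_i}-y_{b_j}| .
\]
By Lemma~\ref{lem:triangle}, the product of the right sides over the three
pairs is at most $(B\rho^2)^3$. So $g_{ij}\le B\rho^2/2$ for some $i\ne j$.
Draw independent indices $W_1,W_2,W_3$ from the three rows. Then
$W_i=W_j=b_j$ with probability at least $n^{-2}e^{-B\rho^2/2}$. The form
\[
 (y_2-y_1)\wedge(y_3-y_1)=y_1\wedge y_2+y_2\wedge y_3+y_3\wedge y_1
\]
is affine in each argument. Its value at $(y'_{a_1},y'_{a_2},y'_{a_3})$ is
therefore its expectation at $(y_{W_1},y_{W_2},y_{W_3})$. It vanishes when
two indices coincide and otherwise has norm at most $\alpha$.

(c) The variance of row $a$ is
\[
 v_a=\sum_bA_{ab}|y_b-y'_a|^2=\sum_{b<c}A_{ab}A_{ac}|y_b-y_c|^2 .
\]
Choose $a,a'$ with $|y'_a-y'_{a'}|=\lambda'$. Independent draws from these
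rows have mean squared distance $\lambda'^2+v_a+v_{a'}\le\lambda^2$. Thus
\begin{equation}\label{eq:variance}
 v_a+v_{a'}\le\kappa .
\end{equation}
Let $b,b'$ index largest entries of the two rows. Then $|y'_a-y_b|$ and
$|y'_{a'}-y_{b'}|$ are at most $\sqrt{n\kappa}$. If
$|y_b-y_{b'}|\le\rho\alpha$, we obtain
$\delta\le\lambda\le\lambda'+\sqrt\kappa\le\rho\alpha+3\sqrt{n\kappa}$.

Otherwise every token can be written as $y_c=(1-t)y_b+ty_{b'}+e$, with
$t\in\R$ and $|e|\le\alpha/|y_b-y_{b'}|<1/\rho$. Put
$g=y_a^\top M(y_b-y_{b'})$ and $g'=y_{a'}^\top M(y_{b'}-y_b)$. These are
nonnegative, and $g+g'\le B\lambda^2\le2B\rho^2$. Moreover,
\[
 \log(A_{ab}/A_{ac})\le tg+B,\qquad \log(A_{a'b'}/A_{a'c})\le(1-t)g'+B .
\]
The smaller of $tg$ and $(1-t)g'$ is nonpositive if $t\notin[0,1]$, and is
otherwise at most $\sqrt{t(1-t)gg'}\le B\rho^2/2$. By the second formula for
the variance and \eqref{eq:variance},
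\[
 \min\{|y_c-y_b|^2,\ |y_c-y_{b'}|^2\}\le n^2e^{B+B\rho^2/2}\kappa .
\]
Grouping the tokens by the nearer of $y_b$ and $y_{b'}$ proves (c).

(d) Keep $a,a'$ from (c), and take groups of diameter at most $\delta$. If
$c$ is in the group of $a$, then $|\log(A_{cb}/A_{ab})|\le B\lambda\delta\le1$
for all $b$. Hence $|A_{cb}-A_{ab}|\le2B\lambda\delta A_{ab}$, and
\[
 |y'_c-y'_a|=\Bigl|\sum_b(A_{cb}-A_{ab})(y_b-y'_a)\Bigr|
 \le2B\lambda\delta\sqrt{v_a}\le2B\lambda\delta\sqrt\kappa .
\]
The same holds for $a'$. If $a,a'$ lie in different groups, this proves (d).
If they lie in the same group, take $c=a'$ to get
$\delta'\le\lambda'\le2B\lambda\delta\sqrt\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:times}}

Since $\tanh(B\rho^2/2)\le1-e^{-B\rho^2}$, Lemma~\ref{lem:layer}(a) gives
$\sqrt B\lambda/2\le1/2$ by time $T_1$. Since $\tanh x\le x$, each later layer
reduces $\sqrt B\lambda/2$ to at most its cube. This proves the first
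estimate.

For the second, put $\delta_*=1/(2B\rho)$, so that part (d) applies whenever
$\delta\le\delta_*$. By (b), we have $\rho\alpha\le\delta_*/2$ from some time
$T_0\le C\rho e^{B\rho^2/2}$ onward. Call a layer \emph{quiet} if its drop
$\kappa$ is at most $\kappa_*=c\rho^{-2}e^{-B\rho^2/2}$. For small $c$, parts
(c) and (d) show that a quiet layer after $T_0$ receives $\delta\le\delta_*$
and at least halves it.

The drops sum to at most $2\rho^2$, so at most $2\rho^2/\kappa_*$ layers are
not quiet. Let $\ell=\lceil(16B\rho^2)^2\rceil$. Some run of $\ell$
consecutive quiet layers after $T_0$ ends by time
\[
 T_0+\ell\,(2\rho^2/\kappa_*+1)\le C\rho^8e^{B\rho^2/2}.
\]
At its end $\delta\le2^{-\ell}\delta_*$. As long as (d) applies, the
arithmetic--geometric mean inequality shows that the next $j$ layers
multiply $\delta$ by at most
\[
 \prod_{i=1}^j4\sqrt2B\rho\sqrt{\kappa_i}
 \le\Bigl(\frac{8B\rho^2}{\sqrt j}\Bigr)^{j}
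 \le2^{-j}(\ell/j)^{j/2}\le2^{\ell-j}.
\]
By induction, $\delta\le2^{-j}\delta_*$ after these $j$ layers, so (d)
continues to apply. This proves the second estimate.

For optimality of $T_2$, take $n\ge3$, all scores $Be_1e_1^\top$, and tokens
$(re_1,-re_1,0,\dots,0)$ with $r^2=\rho^2/2$. This form is preserved, with
\[
 r'=r\,\frac{2\sinh(Br^2)}{2\cosh(Br^2)+n-2}\ge r\,(1-ne^{-Br^2}).
\]
For large $\rho$, it follows that $\delta^2=r^2\ge\rho^2/2-1$ for
$c\rho^{-2}e^{B\rho^2/2}$ layers. Optimality of $T_1$ is shown at the end of
Section~\ref{sec:merge}. \qed

\section{Covers and the upper bound}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:stable}}

Put $E_i=|X^{(i)}-\widetilde X^{(i)}|_\infty+\rho h/(2B)$. Corresponding
logits in the next layer differ by at most $2B\rho E_i$. If $4B\rho E_i\le1$,
it follows that
\begin{equation}\label{eq:weights}
 |\widetilde A_{ab}-A_{ab}|\le8B\rho E_i\,A_{ab}.
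\end{equation}
The output difference in that layer is
\begin{equation}\label{eq:split}
 \sum_b\widetilde A_{ab}(\widetilde x_b-x_b)
 +\sum_b(\widetilde A_{ab}-A_{ab})x_b .
\end{equation}
The second sum has norm at most $8B\rho^2E_i$. This also holds when
$4B\rho E_i>1$, because the norm is at most $2\rho$. Thus
$E_{i+1}\le(1+8B\rho^2)E_i$, which gives \eqref{eq:crude}.

Next suppose $\delta(X)=0$. Then every $X^{(i)}$ is constant on the same two
groups. Write $\lambda_i$ for its diameter and $q_a$ for the mass that row
$a$ of $A$ gives to the first group. Summing \eqref{eq:weights} over either
group bounds the second sum in \eqref{eq:split} by
$8B\rho E_i\min\{q_a,1-q_a\}\lambda_i$. The masses $q_a$ take two values
$q,q'$, and $\lambda_{i+1}=|q-q'|\lambda_i$. Since
$\min\{q_a,1-q_a\}\le1-|q-q'|$, we get
\[
 E_{i+1}\le\bigl(1+8B\rho(\lambda_i-\lambda_{i+1})\bigr)E_i
 \qquad\text{whenever }4B\rho E_i\le1 .
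\]
The decrements sum to at most $2\rho$. If $4B\rho e^{16B\rho^2}E_0\le1$,
induction gives $E_i\le e^{16B\rho^2}E_0$ for all $i$. Otherwise
\eqref{eq:fine} follows from the trivial bound $2\rho$.

For general $X$, replace each group of an optimal split by copies of one of
its tokens. The result has defect zero and lies within $\delta(X)$ of $X$.
Compare both trajectories with its trajectory. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}(i)}

Put $u=\log(1/\eps)$. Since the hulls are nested,
\begin{equation}\label{eq:truncate}
 |X^{(D)}-X^{(j)}|_\infty\le\lambda(X^{(j)})\qquad(D\ge j).
\end{equation}
By Theorem~\ref{thm:times}, deleting all layers after
$D_*=T_1+\lceil Cu\rceil$ changes the output by at most $\eps/2$ on
$\|X\|\le\rho$. Let $h=\eps e^{-C'\rho^2}$ with $C'$ large. Choose
$\ell=T_2+O(\rho^2+u)$ so that $\delta(X^{(\ell)})\le h$ for all such prompts
and all admissible scores.

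Round the first $\ell$ scores to a net of the score ball with mesh
$h\rho^{-C\ell}$. By \eqref{eq:crude}, the tokens through layer $\ell$ move by
at most $h$. Round any later scores, and $L$, with mesh $h$. Applying
\eqref{eq:fine} from layer $\ell$ shows that the output moves by at most
$e^{C\rho^2}h\le\eps/2$. The logarithm of the number of rounded networks is
at most
\[
 \log D_*+C\ell\,(\ell\log\rho+\rho^2+u)+CD_*(\rho^2+u)
 \le C\rho^{17}e^{B\rho^2}u^2 .
\]
This proves (i). \qed

\subsection{Least squares on the cover}

The following argument applies to any prompt law. Fix $\rho\ge2$. Let
$\mathcal G$ be a minimal $N^{-1}$-cover on $\|X\|\le\rho$, with its members
set to zero outside this ball. Let $F_\rho$ be the target truncated in the
same way, and let $\widehat F$ minimize the empirical squared error over
$\mathcal G$. For one example, the excess loss of $g$ over $F_\rho$ is
\[
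 U_g=\|g(X)-F_\rho(X)\|^2-2\tau\langle\xi,g(X)-F_\rho(X)\rangle ,
\]
and $\|g-F_\rho\|^2\le4n\rho^2$ pointwise. Write $\bar U_g=\E U_g$, and put
$\vartheta=\min\{1/(4\tau^2),1/(2n\rho^2)\}$. Integrating over $\xi$ and using
$e^{-x}\le1-x/2$ on $[0,1]$ gives
\[
 \E e^{-\vartheta U_g}\le\E e^{-\vartheta\|g-F_\rho\|^2/2}
 \le e^{-\vartheta\bar U_g/4}.
\]
Let $U_{g,i}$ be the value on example $i$. Summing exponential moments over
$\mathcal G$ and applying Jensen's inequality, we obtain
\[
 \E\max_{g\in\mathcal G}\Bigl(\tfrac N4\bar U_g-\sum_{i=1}^NU_{g,i}\Bigr)
 \le\vartheta^{-1}\log|\mathcal G| .
\]
The expected empirical sum at $\widehat F$ is at most
$N\min_g\bar U_g\le1/N$. Adding the error outside the ball gives
\begin{equation}\label{eq:upper}
 \mathfrak M_N\le\frac{C\rho^2\bigl(1+\mathcal H(\rho,1/N)\bigr)}N
 +n\,\E\bigl[\|X\|^2;\ \|X\|>\rho\bigr].
\end{equation}
For Gaussian prompts the last term is at most $\rho^Ce^{-\rho^2/2}$. Taking
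$\rho^2=2\log N/(1+2B)$ proves the upper bound in Theorem~\ref{thm:rate}.

\section{The lower bound}\label{app:lower}

We use the networks of Section~\ref{sec:code} and follow only the first
coordinates of the tokens.

\subsection{Slow motion of two clusters}

The \emph{state} $(m,z)$ has its first $n-1$ tokens at $m+z$ and its last
token at $m-z$. Put $\beta=\frac12\log(n-1)$. A layer with sign $\sigma$ sends
a token $y$ to $m+z\tanh(\beta+\sigma Byz)$. With $\chi=2\beta+2\sigma Bmz$,
the new state is
\begin{equation}\label{eq:state}
 m'=m+\frac{z\sinh\chi}{\cosh(2Bz^2)+\cosh\chi},\qquad
 z'=\frac{\sigma z\sinh(2Bz^2)}{\cosh(2Bz^2)+\cosh\chi}.
\end{equation}
Let $\Phi_0,\Phi_1$ be the maps induced by the two blocks. Both preserve the
sign of $z$, and we write $r$ for $z$ when it is positive. For a large
constant $r_*$, define
\begin{gather*}
 W=\{(m,r):r\ge r_*,\ |m|r\le4\},\qquad Q=W\cap\{r\le r_*+1\},\\
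 f(m,r)=8\cosh(2\beta)\cosh(2Bmr)\,re^{-2Br^2}.
\end{gather*}
On $W$ we have $f\asymp re^{-2Br^2}$.

\begin{lemma}\label{lem:block}
If $r_*$ is large, each $\Phi\in\{\Phi_0,\Phi_1\}$ is injective on $W$ and
satisfies there
\[
 \Phi(m,r)=(m,\,r-f)+O(rf^2),\qquad
 \det D\Phi=\frac{f\circ\Phi}{f}\,e^{O(r^2f^2)} .
\]
The implied constants do not depend on $r_*$.
\end{lemma}

\begin{proof}
Within a block write $z=sr$ with $s=\pm1$, and put $s'=\sigma s$. Expanding
\eqref{eq:state}, one layer adds to $(m,r)$ the vector
\begin{equation}\label{eq:increment}
 2re^{-2Br^2}\bigl(s\sinh(2\beta+2s'Bmr),\ -\cosh(2\beta+2s'Bmr)\bigr)
 +O(re^{-4Br^2}).
\end{equation}
The expansion is holomorphic and uniform on the complex polydisc of radius
$3/r$ about a point of $W$, because $r^2$ and $mr$ vary there by $O(1)$. On
proportionally smaller polydiscs, Cauchy's estimate costs a factor $O(r)$
per derivative. Each increment is therefore $O(f)$, with derivative $O(rf)$.
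Evaluating all four increments at the starting point causes an error
$O(rf^2)$.

The successive signs $s$ are $(+,+,-,-,+)$ for $\Phi_0$ and $(+,-,-,+,+)$ for
$\Phi_1$. In both blocks, each pair $(s,s')$ occurs exactly once. The leading
terms of \eqref{eq:increment} thus sum to $(0,-f)$. This proves the first
formula on the polydisc of radius $1/r$, with a remainder whose derivative is
$O(r^2f^2)$. The first and second derivatives of $f$ are $O(rf)$ and
$O(r^2f)$. Hence $\det D\Phi$ and $(f\circ\Phi)/f$ both equal
$1-\partial_rf+O(r^2f^2)$, which gives the second formula.

Suppose $\Phi(P)=\Phi(P')$ with $P,P'\in W$, where $P$ has the smaller second
coordinate $r$. Then $|P-P'|\le Cf(P)<1/r$. On the disc of radius $1/r$ about
$P$ we have $\|D\Phi-I\|_\op<1/2$, so $P=P'$.
\end{proof}

Let $U=\{|m|\le2/R,\ |r-R|\le2/R\}$. For $P_0\in U$ and a bit sequence
$\omega$, put $P_j=(m_j,r_j)=\Phi_{\omega_j}(P_{j-1})$. The \emph{arrival
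time} $t$ is the first $j$ with $r_j\le r_*+1$. We write $|S|$ for the area
of a planar set.

\begin{lemma}\label{lem:transport}
There are constants $r_*$ and $C_0\ge1$ such that, for large $R$ and every
$\omega$, all orbits from $U$ satisfy $t\le C_0T$ and $P_t\in Q$. For every
$j$ and every Borel set $S\subset Q$,
\[
 \bigl|\{P_0\in U:\ t=j,\ P_j\in S\}\bigr|\le CR\,T^{-1}|S| .
\]
\end{lemma}

\begin{proof}
We have $|m_0|r_0\le3$. Suppose $j\le t$ and $P_0,\dots,P_{j-1}\in W$. By
Lemma~\ref{lem:block}, each decrement $r_i-r_{i+1}$ with $i<j$ is comparable
to $f(P_i)$ and is less than one. Thus $r_j\ge r_*$. Since $r^3e^{-2Br^2}$
decreases on $[r_*,\infty)$,
\begin{equation}\label{eq:summable}
 \sum_{i<j}r_i^2f(P_i)^2\le C\int_{r_j}^\infty r^3e^{-2Br^2}\,dr .
\end{equation}
For large $r_*$, this gives $|m_j-m_0|\le1/r_j$. Hence $|m_j|r_j\le4$ and
$P_j\in W$. By induction the orbit stays in $W$ through its arrival. Every
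decrement is at least $cR/T$, so $t\le C_0T$.

On $\{t=j\}$, the map $P_0\mapsto P_j$ is injective. Its Jacobian telescopes
by Lemma~\ref{lem:block}, and \eqref{eq:summable} bounds the accumulated
error. The Jacobian is therefore comparable to $f(P_j)/f(P_0)\asymp T/R$. A
change of variables finishes the proof.
\end{proof}

\subsection{From prompts to states}\label{sec:merge}

For $X\in\Omega$, let $P_0(X)$ be the state whose two positions are those of
tokens $1$ and $n$ after the initial $\lceil R^3\rceil$ positive layers.

\begin{lemma}\label{lem:merge}
For large $R$, the state $P_0(X)$ lies in $U$, and under $\nu$ it has density
at most $R^2$. After any further sequence of blocks, the tokens evolved from
$X$ are within $e^{-R}$ of those evolved from $P_0(X)$.
\end{lemma}

\begin{proof}
Let $x\in\mathbb C^n$ be within $1/R$, in each coordinate, of the first row
of a prompt in $\Omega$. Put $x^*=(x_1,\dots,x_1,x_n)$. For $a<n$ and $b\ne1$
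we have $\operatorname{Re}x_a(x_1-x_b)\ge R/2$. For $b\ne n$ we have
$\operatorname{Re}x_n(x_n-x_b)\ge R/2$. The first layer therefore brings $x$
within $CRe^{-BR/2}$ of $x^*$.

Suppose a later layer receives tokens at distance $\eta\le e^{-BR/3}$ from
$x^*$. A query gives weight $O(e^{-2BR^2})$ to each token in the opposite
group, and its logits within its own group differ by $O(R\eta)$. The new
distance is thus at most $\eta(1+CR\eta)+CRe^{-2BR^2}$. Each layer adds at
most $CRe^{-2BR/3}$. By induction, all $\lceil R^3\rceil$ initial iterates are
holomorphic in $x$ and stay within $e^{-BR/3}$ of $x^*$.

Fix the middle tokens. By Cauchy's estimate, the map $(m,r)\mapsto P_0(X)$
differs from the identity by $O(Re^{-BR/3})$ in $C^1$, on a square of area
$4/R^2$. It is injective, has Jacobian at least $1/2$, and takes values in
$U$. This proves the density bound.

For real $x$, each initial layer after the first has $\delta\le2e^{-BR/3}$,
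$\lambda=O(R)$, and $\kappa=O(Re^{-BR/3})$. By Lemma~\ref{lem:layer}(d), it at
least halves $\delta$. The initial layers thus end with $\delta\le2^{-R^3}$.
Since token $n$ is far from the others, it forms a group by itself, and the
tokens are within $2^{-R^3}$ of the state $P_0(X)$. By \eqref{eq:fine}, the
error at every later depth is at most $e^{CR^2}2^{-R^3}\le e^{-R}$.
\end{proof}

Combining Lemmas~\ref{lem:transport} and~\ref{lem:merge}, for every $\omega$,
every $j$, and every Borel $S\subset Q$,
\begin{equation}\label{eq:spread}
 \nu\{X:\ t=j,\ P_j\in S\}\le CR^3T^{-1}|S| .
\end{equation}

These lemmas also show that $T_1$ is optimal. While $r_j\ge R-3/R$, a block
lowers $r_j$ by at most $CR/T$. Prompts in $\Omega$, which have
$\|X\|^2=2R^2+O(1)$, therefore keep diameter at least $R$ for
$cR^{-2}e^{2BR^2}$ layers.

\subsection{Reading one bit}

By Theorem~\ref{thm:times} and nestedness of the hulls, the iterates
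$\Phi_0^j(P)$ of any state $P\in\R^2$ converge to a consensus value $G_0(P)$.
Put
\[
 G=G_0\circ\Phi_1-G_0\circ\Phi_0 .
\]
This is the change in the limit when the word $000\cdots$ is replaced by
$100\cdots$.

\begin{lemma}\label{lem:read}
For all $\zeta\in(0,1)$, $\ |\{P\in Q:|G(P)|\le\zeta\}|\le C\zeta^{c}$.
\end{lemma}

\begin{proof}
For bounded complex $m$ and small complex $z$, \eqref{eq:state} gives
$z'=O(z^3)$ and $m'-m=O(z)$. The iterates thus converge uniformly on a
complex neighborhood of each real point $(m,0)$, and their limit is
holomorphic there. Every real orbit enters such a neighborhood, and
$G_0=G_0\circ\Phi_0^j$. Hence $G_0$ and $G$ are real analytic on $\R^2$.

For fixed $m$ and small real $z$, a first layer with sign $\sigma$ puts both
clusters at $m+z\tanh(\beta+\sigma Bmz)+O(z^3)$. The limit lies between them.
Therefore
\[
 G(m,z)=-2Bmz^2/\cosh^2\beta+O(z^3),
\]
and $G$ is not identically zero. By Weierstrass preparation, near each point
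and in suitable linear coordinates, $G$ is a nonvanishing function times a
monic polynomial in one coordinate. A monic polynomial of degree $s\ge1$ has
modulus at most $\zeta$ on a real set of length at most $2s\zeta^{1/s}$.
Fubini's theorem and compactness of $Q$ give the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}

By Lemma~\ref{lem:read}, choose $\zeta=R^{-C}$ so that
$\{|G|\le\zeta\}\cap Q$ has area at most $R^{-4}$. For $1\le j\le k-J$, define
\[
 \Omega_j=\{X\in\Omega:\ t=j,\ |G(P_j)|>\zeta\},\qquad w_j=\nu(\Omega_j).
\]
These sets are disjoint, and $\Omega_j$ depends only on
$\omega_1,\dots,\omega_j$. By \eqref{eq:spread}, for every $\omega$,
\begin{equation}\label{eq:mass}
 w_j\le w_*:=CR^3/T,\qquad \sum_jw_j\ge1-C/R\ge\tfrac12 .
\end{equation}

For $X\in\Omega_j$, let $y_j(X)$ be the position of the first cluster of
$P_{j+J}$. It depends only on $\omega_1,\dots,\omega_{j+J}$. Since $P_j$ lies
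in the fixed compact set $Q$, Theorem~\ref{thm:times} bounds the diameter of
$P_{j+J}$ by $C2^{-3^{4J-C}}\le e^{-R}$. This has two consequences for large
$R$. First, by Lemma~\ref{lem:merge} and \eqref{eq:truncate},
\[
 |u_\omega(X)-y_j(X)|\le2e^{-R}\le\zeta/8 .
\]
Second, the choices $00\cdots0$ and $10\cdots0$ for
$(\omega_{j+1},\dots,\omega_{j+J})$ give values of $y_j(X)$ that differ by at
least $\zeta-2e^{-R}\ge3\zeta/4$. Define
\[
 Z_j=\nu\{X\in\Omega_j:\ |y_j(X)-g(X)|\ge3\zeta/8\}\in[0,w_*].
\]
The two choices give values of $Z_j$ whose sum is at least $w_j$. Thus
\[
 \E[Z_j\mid\omega_1,\dots,\omega_j]\ge2^{-J}w_j,\qquad
 \int|u_\omega-g|^2\,d\nu\ge(\zeta/4)^2\sum_jZ_j .
\]

Put $\Delta_j=(Z_j-2^{-J-1}w_j)/w_*$. The bound $e^{-x}\le1-x/2$ on $[0,1]$
gives $\E[e^{-\Delta_j}\mid\omega_1,\dots,\omega_j]\le1$. Since $\Delta_j$ is
determined by the first $j+J$ bits, the product of $e^{-\Delta_j}$ over any
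residue class modulo $J$ has expectation at most one. H\"older's inequality
across the $J$ classes gives $\E\exp(-J^{-1}\sum_j\Delta_j)\le1$. By
\eqref{eq:mass} and Markov's inequality,
\[
 \Pr\Bigl[\sum_jZ_j\le2^{-J-3}\Bigr]
 \le\exp\Bigl(-\frac{2^{-J-3}}{Jw_*}\Bigr)\le\exp(-R^{-5}T)
\]
for large $R$. Finally, choose $C_1$ with $R^{-C_1}\le(\zeta/4)^22^{-J-3}$.
\qed

\medskip
To deduce Theorem~\ref{thm:entropy}(ii), take $R^2=(\rho^2-C)/2$, so that
$\Omega$ lies in the ball of radius $\rho$. If $\eps^2\le R^{-C_1}$, each
member of an $\eps$-cover accounts for at most a fraction $e^{-H}$ of the
codes. Hence $\mathcal H(\rho,\eps)\ge H\ge c\rho^{-5}e^{B\rho^2}$.

\subsection{The lower bound in Theorem~\ref{thm:rate}}

Draw $\omega$ uniformly and take the target $\theta F_\omega\in\mathcal F_B$,
where $0<\theta\le1$. Let $I$ be the mutual information between $\omega$ and
the sample. Given an estimator $\widehat F$, let $\widehat g$ be its $(1,1)$
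entry divided by $\theta$. Consider the event
\[
 \mathcal E=\Bigl\{\int|u_\omega-\widehat g|^2\,d\nu\le R^{-C_1}\Bigr\}.
\]
If $\omega$ and the sample were independent, Proposition~\ref{prop:ball}
would bound its probability by $e^{-H}$. Data processing for relative
entropy gives $I\ge H\Pr[\mathcal E]-\log2$. Consequently, for large $R$,
\begin{equation}\label{eq:fano}
 I\le H/4\quad\Longrightarrow\quad
 \E\int\|\widehat F-\theta F_\omega\|^2\,d\nu\ge\tfrac12\theta^2R^{-C_1}.
\end{equation}

To bound $I$, let $\omega'$ consist of the first $\lfloor H/8\rfloor$ bits,
and let $F_{\omega'}$ be the network truncated after their blocks. Define
$\rho$ by $e^{B\rho^2}=R^{-7}T$, so that $\rho^2=2R^2-O(\log R)$. For this
radius $T_1\le CR^{-6}T$, and $F_{\omega'}$ has more than $T_1+R$ layers. By
Theorem~\ref{thm:times} and \eqref{eq:truncate}, the two networks differ by
at most $e^{-R^2}$ on $\|X\|\le\rho$. Elsewhere they differ by at most
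$2\sqrt n\|X\|$. Therefore
\[
 \int\|F_\omega-F_{\omega'}\|^2\,d\gamma\le R^Ce^{-R^2}.
\]
The bits $\omega'$ contribute at most $H/8$ to $I$. Given $\omega'$, the
remaining information is at most the average relative entropy from the
sample law of $\theta F_\omega$ to that of $\theta F_{\omega'}$. The formula
for Gaussian relative entropy gives
\[
 I\le H/8+N\theta^2R^{C_2}e^{-R^2}
\]
for a constant $C_2$. Take $\theta^2=\min\{1,\ He^{R^2}/(8NR^{C_2})\}$. By
\eqref{eq:fano} and \eqref{eq:dominate}, every estimator has average risk at
least
\begin{equation}\label{eq:lower}
 R^{-C}\min\bigl\{e^{-R^2},\ e^{2BR^2}/N\bigr\}
\end{equation}
on these networks, whose depth is at most $Ce^{2BR^2}$. The choice
$R^2=\log N/(1+2B)$ completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{Proofs of Corollaries~\ref{cor:tails} and~\ref{cor:depth}}

For the law in Corollary~\ref{cor:tails}, the last term of \eqref{eq:upper}
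is $\exp(-(1+o(1))\rho^q)$. If $q>2$, take $\rho^q=2\log N$. Then
$e^{B\rho^2}=N^{o(1)}$ and $\mathfrak M_N\le N^{-1+o(1)}$. Testing between the
one-layer networks with $M_1=0$ and $L=\pm cN^{-1/2}e_1e_1^\top$ gives a lower
bound of order $1/N$.

If $q<2$, fix $\eta\in(0,1)$. For the upper bound, take
$B\rho^2=(1-\eta)\log N$. The first term of \eqref{eq:upper} is then
$N^{-\eta+o(1)}$, which is negligible. For the lower bound, take $\theta=1$
and $2BR^2=(1+\eta)\log N$. Comparison with the zero function gives
$I=O(N)\le H/4$, so \eqref{eq:fano} applies. The prompt law dominates
$\exp(-(1+o(1))(2R^2)^{q/2})\,\nu$. Letting $\eta\to0$ proves
Corollary~\ref{cor:tails}.

For Corollary~\ref{cor:depth}, apply \eqref{eq:lower} with
$e^{2BR^2}=\min\{D/C,\,N^{2B/(1+2B)}\}$. If $n=2$, the defect is always zero.
By \eqref{eq:fine}, networks of depth at most $D$ then have entropy at most
$CD(\rho^2+\log(1/\eps))$. Using this cover in \eqref{eq:upper} with
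$\rho^2=2\log N$ gives risk at most $(\log N)^CD/N$. Theorem~\ref{thm:rate}
supplies the other term of the minimum. \qed

\section{Entropy at a fixed radius}\label{app:fixed}

We prove Theorem~\ref{thm:entropy}(iii). Constants here may depend on $\rho$.

For the upper bound we may assume $\rho\ge2$. By Theorem~\ref{thm:times} and
\eqref{eq:truncate}, it suffices to keep $D=\log_3\log(1/\eps)+O(1)$ layers.
By \eqref{eq:crude}, it suffices to round the parameters with mesh
$\eps e^{-CD}$. Thus
\[
 \mathcal H(\rho,\eps)\le\log D+(Dd^2+pd)\bigl(\log(1/\eps)+CD\bigr).
\]

For the lower bound, put $q=\lceil\log_2(1/\eps)\rceil$ and
$D=\lfloor\log_3(q/\log^2q)\rfloor$. Consider depth-$D$ networks with
$L=e_1e_1^\top$ and scores in
$\mathcal M=\{M:\|M-\frac B2I\|_\op\le B/4\}$. Use probes $x_a=m+tc_az$, where
the fixed numbers $c_a$ have mean zero and mean square one. Suppose two such
networks first differ at layer $j$, and let $\psi(t)$ be the first coordinate
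of the difference of their output means. The layer-isolation formula
\cite[Equation~(A.2)]{konda}, specialized to softmax, states that
\begin{equation}\label{eq:isolate}
 [t^{2\cdot3^{j-1}}]\,\psi=a_{j-1}^2\,z_1\,m^\top(M_j-\widetilde M_j)z,
 \qquad a_0=1,\quad a_i=a_{i-1}^3\,z^\top M_iz .
\end{equation}
Here $z_1$ is the first coordinate of $z$. For unit $z$ we have
$z^\top M_iz\ge B/4$, so $a_{j-1}^2\ge e^{-C3^D}$. Choose $z$ from the basis
$e_1,\ (e_1+e_i)/\sqrt2$ $(2\le i\le d)$ to maximize
$|(M_j-\widetilde M_j)z|$. Choose $m$ parallel to this vector, with a small
fixed norm. The coefficient in \eqref{eq:isolate} then has modulus at least
$e^{-C3^D}\|M_j-\widetilde M_j\|_\op$.

We next bound this coefficient by the distance between the networks. For
complex tokens of norm at most one and small diameter $\lambda$, the
attention weights are $1/n+O(\lambda)$, so every output token is the input
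mean plus $O(\lambda^2)$. By iteration, all these networks are holomorphic
on one fixed complex neighborhood of zero, with output tokens of norm at
most one. Hence there is a fixed $t_0\in(0,1)$ such that $|\psi|\le2$ on the
disc $|t|\le2t_0$, and the real probes with $|t|\le t_0$ have norm at most
$\rho$.

Suppose the networks are within $2\eps$ of each other. On $[-t_0,t_0]$, the
degree-$q$ Taylor polynomial of $\psi$ then has modulus at most
$2\eps+2\cdot2^{-q}\le4\eps$. Markov's polynomial inequality, applied $s$
times, bounds its coefficient of order $s$ by $4\eps(q^2/t_0)^s$. Since
$2\cdot3^{j-1}\le3^D\le q/\log^2q$, we conclude that
\[
 \|M_j-\widetilde M_j\|_\op\le h:=\eps\,(Cq^2)^{3^D}=\eps^{1-o(1)} .
\]
Choose a $2h$-separated subset of $\mathcal M$ with at least $(c/h)^{d^2}$
elements. Networks with scores in this subset are pairwise more than $2\eps$
apart. Therefore
\[
 \mathcal H(\rho,\eps)\ge Dd^2\log(c/h)
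 =(1-o(1))\,d^2\log(1/\eps)\log_3\log(1/\eps),
\]
which matches the upper bound. \qed

\end{document}
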